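\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ett}{\mathbf{1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}

\title{A short convergence proof for a cutting plane algorithm\\
for low dimensional k-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The k-means problem is a standard model for clustering, and it is usually treated by
local methods that give no certificate of optimality. For low dimensional data, Ryner,
Kronqvist and Karlsson introduced a cutting plane algorithm and proved that its
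optimality gap tends to zero. In this paper we prove their theorem by completing a square
and applying the pigeonhole principle. The proof rests on one inequality: the gap is at
most a weighted squared distance from the current centroids to those of any earlier
iteration. The same inequality shows that, for $k$ clusters in dimension $d$, a gap below
$\epsilon$ is reached in $\mathcal{O}(\epsilon^{-dk/2})$ iterations.
\end{abstract}

\section{Introduction}

\subsection{Background}

Given points $x_1,\ldots,x_n\in\mR^d$ and an integer $1\le k\le n$, the k-means problem is
\begin{align}
\min_{y_1,\ldots,y_k\in\mR^d}\;\sum_{i=1}^n\min_{1\le j\le k}\|x_i-y_j\|^2.
\label{eq:kmeans}
\end{align}
Lloyd's algorithm \cite{lloyd} alternates between assigning points and moving centroids,
and may stop far from the global minimum. The algorithm of Ryner, Kronqvist and Karlsson
\cite{rkk} instead encloses all clusterings in a polytope in $\mR^{(d+1)\times k}$ and
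shrinks this polytope by one cutting plane per iteration. Every iteration gives an upper
and a lower bound on \eqref{eq:kmeans}. Their main result, \cite[Theorem~3.1]{rkk}, is that
the difference between these bounds tends to zero.

\subsection{Contributions}

The algorithm and the convergence theorem belong to \cite{rkk}. This paper adds the
following.
\begin{itemize}
\setlength{\itemsep}{2pt}
\item We bound the gap directly by the distance between the centroids of two iterations,
see \eqref{eq:gap}.
\item We deduce the theorem with no additional assumption. The proof needs no prior result
on concavity, no bound on a gradient, no Cauchy--Schwarz inequality and no convergent
subsequence.
\item We obtain an explicit iteration bound by counting the pigeonholes.
\end{itemize}

\subsection{Related work}

The closest earlier proof is that of \cite{rkk}, which follows the same authors' proof for
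the Gromov--Wasserstein problem \cite[Theorem~1]{rkkgw}.\footnote{Numbering and comparisons
refer to the arXiv version of \cite{rkk}. We have not consulted the journal version.} It
starts from the concavity of the objective, obtained from the joint convexity of
$\|\alpha\|^2/\beta$. The tangent inequality, the cut, the Cauchy--Schwarz inequality and a
uniform gradient bound then show that a persistent gap would keep the iterates apart. This
contradicts the Bolzano--Weierstrass theorem. No rate is stated.

We share with that proof the idea of testing a later iterate against an earlier cut. It
goes back to Cheney and Goldstein \cite{cheney} and Kelley \cite{kelley}, and general
theories are given in \cite{eaves,horst}. Mutapcic and Boyd \cite{mutapcic} combine it with
a packing argument to count iterations in robust convex optimization. Soubrier et al.\
\cite{soubrier} give complexity bounds for polytope approximation schemes for
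Gromov--Wasserstein type problems. That a quadratic error halves the exponent in such
counts is familiar from the approximation of convex bodies \cite{dudley}.

The square that we complete is the classical decomposition of a sum of squares about the
mean, see for instance \cite[Lemma~2.1]{arthur}. In \cite[Section~2.1]{rkk} it is applied
to actual clusterings in order to derive the objective, but it is not used in the
convergence proof. A related fact, that minimizing the linearized objective amounts to
Lloyd's assignment step, is used by Pokojovy, Jobe and Lacoste-Julien \cite{pokojovy} to
study local convergence.

\subsection{Introduction to the proof and structure of the paper}

An iterate of the algorithm need not come from a clustering, but it still has cluster
sizes and centroids, and the decomposition about the mean remains valid for it. This gives
an exact formula for the value of an old cut at a new iterate. The formula shows that the
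gap is small whenever the centroids return close to an earlier position, which happens in
all but finitely many iterations.

Section~\ref{sec:formulation} recalls the algorithm, and Section~\ref{sec:convergence}
contains the proof. Section~\ref{sec:accelerating}, which is not needed for the theorem,
treats additional constraints and gives the iteration bound.

\section{Problem formulation and algorithm}
\label{sec:formulation}

\subsection{Formulation in terms of sizes and centroids}

The assignments with no empty cluster, and their continuous relaxation, are
\[
\cA=\overline{\cA}\cap\{0,1\}^{n\times k},\qquad
\overline{\cA}=\{\Gamma\in[0,1]^{n\times k}:\ \Gamma\ett=\ett,\ \Gamma^T\ett\ge\ett\}.
\]
Let $\cX\in\mR^{(d+1)\times n}$ have columns $\binom{x_i}{1}$, and let
$c_0=\sum_i\|x_i\|^2$. Any $Z\in\mR^{(d+1)\times k}$ with positive last row has unique
\emph{sizes} $n_j>0$ and \emph{centroids} $y_j\in\mR^d$ such that
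\[
Z=\begin{pmatrix} n_1y_1&\cdots&n_ky_k\\ n_1&\cdots&n_k\end{pmatrix}.
\]
In this notation the objective of \cite{rkk} is
\[
F(Z)=c_0-\sum_{j=1}^k n_j\|y_j\|^2.
\]
If $Z=\cX\Gamma$ with $\Gamma\in\cA$, then $n_j$ and $y_j$ are the cardinality and the mean
of cluster $j$, and $F(Z)$ is the within-cluster sum of squares. The optimal k-means value
is thus $F^*=\min_{\Gamma\in\cA}F(\cX\Gamma)$.

\subsection{Relaxation and iterative scheme}

The first relaxation is the simplex
\[
B=\Big\{Z:\ Z_{ij}\ge\min_{\Gamma\in\overline{\cA}}(\cX\Gamma)_{ij}\ \text{ for all } i,j,
\quad \sum_{i,j}Z_{ij}\le\max_{\Gamma\in\overline{\cA}}\sum_{i,j}(\cX\Gamma)_{ij}\Big\}.
\]
It is compact, it contains $\cX\Gamma$ for every $\Gamma\in\overline{\cA}$, and its
constraints on the last row imply $n_j\ge1$.

Iteration $N$ finds a minimizer $Z_N$ of $F$ over the current polytope $P_N\subseteq B$. We
denote its sizes and centroids by $n_j^N$ and $y_j^N$. The normal of the next cut is
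\begin{align}
\cD_N=\begin{pmatrix} -2y_1^N&\cdots&-2y_k^N\\[2pt]
\|y_1^N\|^2&\cdots&\|y_k^N\|^2\end{pmatrix}.
\label{eq:normal}
\end{align}
This is the gradient $\nabla F(Z_N)$ of \cite{rkk}, although we use only the formula. The
procedure is given in Algorithm~\ref{alg:main}, where $\langle\cdot,\cdot\rangle$ is the
entrywise inner product.\footnote{The cut is oriented as in \cite[equation~(12)]{rkk}. As
in \cite{rkk}, the solution $\Gamma_N$ is taken in $\cA$. This is possible because the
linear program is a transportation problem with integer supplies and demands.}

\begin{algorithm}[H]
\caption{The cutting plane algorithm of \cite{rkk}, with tolerance $\epsilon\ge0$}
\label{alg:main}
\begin{algorithmic}
\State $P_1\gets B$ and $U_0\gets\infty$
\For{$N=1,2,\ldots$}
\State $Z_N\gets$ any minimizer of $F$ over $P_N$
\State $L_N\gets F(Z_N)$ \hfill (Lower bound)
\State $\Gamma_N\gets$ any element of $\cA$ that minimizes
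$\langle\cD_N,\cX\Gamma\rangle$ over $\overline{\cA}$, with $\cD_N$ from \eqref{eq:normal}
\State $\hat Z_N\gets\cX\Gamma_N$ and $U_N\gets\min\{U_{N-1},F(\hat Z_N)\}$
\hfill (Upper bound)
\State $P_{N+1}\gets\{Z\in P_N:\ \langle\cD_N,Z\rangle\ge\langle\cD_N,\hat Z_N\rangle\}$
\hfill (Cut number $N$)
\State \textbf{stop} if $U_N-L_N<\epsilon$
\EndFor
\end{algorithmic}
\end{algorithm}

By the choice of $\Gamma_N$, no cut removes a point $\cX\Gamma$ with $\Gamma\in\cA$. Hence
every $P_N$ is nonempty and compact, the minimizer $Z_N$ exists, and
\begin{align}
L_N\le F^*\le U_N.
\label{eq:bounds}
\end{align}

\section{Convergence}
\label{sec:convergence}

We now prove the main theorem of \cite{rkk}.

\begin{theorem}
\label{thm:convergence}
If Algorithm~\ref{alg:main} is run with $\epsilon=0$, then $U_N-L_N\to0$.
\end{theorem}

\begin{proof}
For any $Z\in B$, with sizes $n_j$ and centroids $y_j$, we have
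$\langle\cD_N,Z\rangle=\sum_j n_j(\|y_j^N\|^2-2\langle y_j^N,y_j\rangle)$. Completing the
square gives
\begin{align}
c_0+\langle\cD_N,Z\rangle=F(Z)+\sum_{j=1}^k n_j\|y_j-y_j^N\|^2.
\label{eq:square}
\end{align}
Let $N<M$, so that $Z_M$ satisfies cut number $N$. Using \eqref{eq:square} at $\hat Z_N$,
then the cut, and then \eqref{eq:square} at $Z_M$, we get
\begin{align}
U_M\le F(\hat Z_N)\le c_0+\langle\cD_N,\hat Z_N\rangle\le c_0+\langle\cD_N,Z_M\rangle
=L_M+\sum_{j=1}^k n_j^M\|y_j^M-y_j^N\|^2.
\label{eq:gap}
\end{align}

On the bounded set $B$ we have $1\le n_j\le\nu$ for some constant $\nu$, so the tuples
$(y_1^M,\ldots,y_k^M)$ lie in a bounded subset of $\mR^{dk}$. Given $\delta>0$, divide this
subset into finitely many cells of diameter at most $\delta$. Unless iteration $M$ is the
first to visit its cell, \eqref{eq:bounds} and \eqref{eq:gap} give
$0\le U_M-L_M\le\nu\delta^2$. There are only finitely many first visits, and $\delta$ is
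arbitrary.
\end{proof}

By \eqref{eq:bounds}, both bounds converge to $F^*$. Since $\cA$ is finite, the best
assignment found is globally optimal from some iteration on.

\begin{remark}
The introduction of \cite{rkk} announces convergence for general smooth concave
objectives, and the argument covers these as well. Let $F$ be concave and continuously
differentiable near $B$, let $\cD_N=\nabla F(Z_N)$, and put
\[
R(W,Z)=F(W)+\langle\nabla F(W),Z-W\rangle-F(Z),\qquad W,Z\in B.
\]
Then \eqref{eq:square} holds with $F(Z_N)-\langle\cD_N,Z_N\rangle$ in place of $c_0$ and
$R(Z_N,Z)$ in place of the sum. Concavity gives $R\ge0$, so \eqref{eq:gap} becomes
$U_M\le L_M+R(Z_N,Z_M)$. The function $R$ is uniformly continuous and $R(Z,Z)=0$. For any
$\eta>0$ we can therefore divide $B$ into finitely many cells such that $R(W,Z)\le\eta$
whenever $W$ and $Z$ share a cell. The gap is then at most $\eta$, except at first visits.
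\end{remark}

\section{Accelerating methods and an iteration bound}
\label{sec:accelerating}

Inequality \eqref{eq:gap} requires of $Z_M$ only that it lies in $B$ and satisfies the
earlier cuts. Also, \eqref{eq:bounds} holds as long as one optimal point $\cX\Gamma$ stays
feasible. Theorem~\ref{thm:convergence} thus remains true when further linear constraints
are added, provided that together they retain such a point.

Two families of constraints from \cite[Sections~4.1 and~4.4]{rkk} make the constants in the
proof explicit. Let $Q$ be the smallest axis-parallel box that contains the data, and let
$\Delta$ be its diameter. The constraints are
\begin{align}
Z\ett=\cX\ett\qquad\text{and}\qquad y_j\in Q,\quad j=1,\ldots,k.
\label{eq:extra}
\end{align}
They hold at every $\cX\Gamma$, and those in the second family become linear in $Z$ after
multiplication by $n_j$.

\begin{proposition}
Suppose that the constraints \eqref{eq:extra} are included in $P_1$. Then, for every
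integer $m\ge1$,
\[
U_N-L_N\le \frac{n\Delta^2}{m^2}\qquad\text{whenever } N>m^{dk}.
\]
In particular, for $\epsilon>0$ the algorithm stops within
$1+\big(1+\Delta\sqrt{n/\epsilon}\,\big)^{dk}$ iterations.
\end{proposition}

\begin{proof}
Divide $Q$ into at most $m^d$ boxes of diameter at most $\Delta/m$. Among the first
$m^{dk}+1$ iterations there are two whose $j$th centroids share a box for every $j$. The
last row of $Z\ett=\cX\ett$ reads $\sum_j n_j=n$, so by \eqref{eq:gap} the gap at the later
of the two is at most $n\Delta^2/m^2$. The gap never increases, since the polytopes are
nested and $U_N$ is a running minimum. For the last claim, take
$m=\lfloor\Delta\sqrt{n/\epsilon}\rfloor+1$.
\end{proof}

\section{Discussion}

Comparing centroids, rather than the matrices $Z_N$, replaces the analytic estimates in the
earlier proof by the identity \eqref{eq:square}. It also gives a sharper conclusion. The
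proof in \cite{rkk} separates the iterates by a distance of order $\epsilon$ in a space
that has dimension $(d+1)(k-1)$ once $Z\ett$ is fixed. For fixed data, a packing count based
on it would give $\mathcal{O}(\epsilon^{-(d+1)(k-1)})$ iterations. Inequality
\eqref{eq:gap} separates the centroids by a distance of order $\sqrt{\epsilon}$ in
dimension $dk$, which gives $\mathcal{O}(\epsilon^{-dk/2})$.

This bound counts iterations and does not address the cost of minimizing $F$ over $P_N$. We
do not claim that the exponent is optimal, or that the gap becomes exactly zero after
finitely many iterations.

\end{document}
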